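\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{pf}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ce}{C_{\mathrm{ent}}}
\newcommand{\Cd}{C_{\mathrm{dark}}}
\newcommand{\Nc}{N_{\mathrm{co}}}
\newcommand{\Nt}{N_{\mathrm{tot}}}
\newcommand{\cL}{\mathcal{L}}
\begin{document}

\title{Entangled senders and the cooperative limit of pure-interference
bosonic multiple access channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pure-interference bosonic multiple access channel combines the light of
$K\geq2$ senders in a lossless passive network and delivers one output port to
the receiver. Under mean photon-number budgets, its sum capacity is below the
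cooperative limit, which is the capacity for senders who know all of the
messages. We ask how much of the difference can be recovered by senders who
share entanglement with one another, share nothing with the receiver, and do
not communicate. For positive couplings and budgets, we prove that entanglement
always increases the sum capacity. It attains the cooperative limit if and only
if the budgets are proportional to the couplings and some sender has at least
half of the total coupling. For a balanced beamsplitter with $N$ photons per
sender, the capacity region is exactly $R_1+R_2\leq g(2N)$, where $g$ is the
thermal entropy; the unassisted sum capacity is $g(N)$. For $K$ equally coupled
senders with $N\geq1$ photons each, the sum capacity is within $0.67$ bits of
the cooperative limit $g(KN)$, so the gain grows as $\log K$. For
$K^{-1/2}\leq N\leq1$, it equals $\log(KN^2)$ to within $\log\log K+6$ bits.
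Our codes use random states, and we do not give optical circuits for them.
\end{abstract}

A basic problem of quantum information theory is to find how many bits a
limited supply of photons can carry. The coding theorem of Holevo, Schumacher,
and Westmoreland \cite{H98,SW97} supplies achievable rates, and Giovannetti
\textit{et al.} showed that these are optimal for the pure-loss bosonic channel
\cite{GGLMSY04}. If a sender spends $N$ photons per mode and the channel is a
beamsplitter of transmissivity $\eta$ with vacuum at its other input, then the
capacity is $g(\eta N)$, where
\[
g(x)\equiv(x+1)\log(x+1)-x\log x .
\]

Yen and Shapiro placed a second sender at the other input \cite{YS05}. With $K$
senders, their pure-interference multiple access channel (MAC) acts on the mode
operators as
\begin{equation}
\hat c=\sum_{k=1}^{K}\sqrt{\eta_k}\,\hat a_k,\qquad\sum_{k=1}^{K}\eta_k=1 .
\label{eq:mac}
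\end{equation}
Sender $k$ controls $\hat a_k$, has \emph{coupling} $\eta_k$, and has a mean
photon budget $N_k$. The receiver holds $\hat c$, and the other $K-1$ output
ports are unused. Yen and Shapiro proved that no unassisted encoding has a
larger sum rate than coherent states do. Their argument, given for two senders,
extends directly to any $K$ and yields the sum capacity
\begin{equation}
g(N'),\qquad N'\equiv\sum_k\eta_kN_k .
\label{eq:ys}
\end{equation}
Wilde and Guha then showed that, for two senders and a range of parameters, a
receiver built from displacements and ``vacuum-or-not'' measurements achieves
the whole coherent-state rate region \cite{WG12}.

Nothing is absorbed in (\ref{eq:mac}), and the senders control every input.
Light misses the receiver only because of the way in which their fields
interfere. Senders who knew all of the messages could transmit proportional
coherent-state codewords, whose amplitudes add. They would reach the
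\emph{cooperative limit}
\begin{equation}
g(\Nc),\qquad\Nc\equiv\Big(\sum_k\sqrt{\eta_kN_k}\Big)^2 .
\label{eq:coop}
\end{equation}
For $K$ identical senders, $\Nc$ is $K$ times as large as $N'$. Shared
randomness recovers none of this gain, because (\ref{eq:ys}) applies for each
value of the randomness and $g$ is concave. Can shared entanglement make the
fields of independent senders interfere constructively and still carry
information?

Earlier studies of entanglement on this channel give one half of each entangled
state to the receiver. Xu and Wilde found an achievable region in that setting
\cite{XW11}, Shi \textit{et al.} developed it further \cite{SHGZZ21}, and Shi
and Zhuang found the optimal sum rate \cite{SZ21}. Czekaj \textit{et al.}
obtained superadditivity by sending half of an entangled state to the receiver
over a second channel \cite{CKCH09}. A helper who prepares the second input,
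and encoders who confer classically, appear in Refs.~\cite{KMWY16,OMW21}.
Entanglement among the senders alone is known to help on certain classical MACs
\cite{LALS20,PDB25}, with unbounded gains on suitably designed channels with
state information \cite{YJ26}. It also helps when the senders share one
particle whose paths are all collected by the receiver \cite{ZCC22}. We know of
no earlier capacity result for (\ref{eq:mac}) with entangled senders and an
unassisted receiver.

In this paper, we prove that entangled senders always exceed (\ref{eq:ys}), and
we determine exactly when they attain (\ref{eq:coop}). The budgets must be
proportional to the couplings, and one coupling must be at least $1/2$. When
both conditions hold, all but a vanishing fraction of the transmitted photons
reach the receiver and carry information at the rate of a noiseless channel.
The shared resource is one two-mode squeezed vacuum per channel use. This gives
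the full capacity region of the balanced beamsplitter with equal budgets. For
many identical senders, we show that entanglement recovers almost all of the
cooperative gain when $N\geq1$, and that below one photon per sender the
capacity is governed by $KN^2$ instead of $KN$.

Our proofs use several known ideas. The first scheme adapts superdense coding
of quantum states \cite{HHL04}, together with a second-moment decoupling
estimate \cite{ADHW09}. The second has the architecture of distributed
displacement sensing \cite{ZZS18,ZPJ20}, and it uses the sensitivity of generic
states to small displacements \cite{Z01}. The converse relies on the quantum
Wasserstein distance \cite{DMTL21} and on the entropy continuity bound of
De~Palma and Trevisan \cite{DT23}.

The paper proceeds as follows. Section~\ref{sec:not} defines the model, and
Section~\ref{sec:schemes} gives the two schemes. Section~\ref{sec:main} states
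the main theorem, whose converse part is proved in
Appendix~\ref{app:converse}. Section~\ref{sec:many} treats many identical
senders. Section~\ref{sec:ex} gives numerical examples, and
Section~\ref{sec:conc} lists what remains open.

\section{Notation and Definitions}
\label{sec:not}

Logarithms are to base two, $[x]_+\equiv\max\{x,0\}$, and $h$ is the binary
entropy. We write $H$ for von Neumann entropy, $I$ for mutual information, and
$\psi$ for $|\psi\rangle\langle\psi|$. The thermal state of mean photon number
$N$ is $\theta_N$, the displacement operator is $D(z)$, and $\cL_\lambda$ is
the pure-loss channel of transmissivity $\lambda$, applied to every mode of its
input.

A state of $n$ modes with mean total photon number at most $nN$ has entropy at
most $ng(N)$. In particular, all entropies below are finite. The function $g$
is increasing and concave, and for $0<x\leq y$,
\begin{gather}
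\log(ex)\leq g(x)\leq\log(e(1+x)),\label{eq:g1}\\
g(x)\leq x\log(e(1+1/x)),\label{eq:g2}\\
g(y)-g(x)\leq\log(y/x).\label{eq:g3}
\end{gather}
We abbreviate
\[
\Gamma(\delta,N)\equiv g(N)+g(\delta N)-g((1-\delta)N).
\]
This is the formula for the entanglement-assisted capacity of $\cL_\delta$
\cite{HW01}. It satisfies $\Gamma(\delta,N)\leq2g(\delta N)$, and
$\Gamma(\delta,N)<g(N)$ exactly when $\delta<1/2$.

Throughout, $K\geq2$ and all $\eta_k$ and $N_k$ are positive. Put
$\eta_*\equiv\max_k\eta_k$. The budgets are \emph{matched} if $N_k=\eta_kE$ for
some $E$ and all $k$. In that case $\Nc=\sum_kN_k=E$.

A code of length $n$ begins with an arbitrary state on systems
$T_1\cdots T_K$. The messages $M=(M_1,\ldots,M_K)$ are uniform, mutually
independent, and independent of this state. Sender $k$ applies to $T_k$ a
channel that depends only on $M_k$. Its output $A_k$ consists of $n$ modes,
whose mean total photon number, averaged over the messages, is at most $nN_k$.
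Thus the prior entanglement is free, but every photon entering the channel is
counted. The receiver measures his $n$ modes $C$ and has no other system.

The capacity region is the closure of the set of rate tuples attainable with
vanishing average error probability, and $\Ce$ is its largest sum rate. A tuple
is achievable \emph{with dark ports} if, for every $\epsilon>0$, it remains in
the region when the mean total photon number in the unused ports is limited to
$n\epsilon$. The supremum of such sum rates is $\Cd$.

By Fano's inequality and the Holevo bound, the limiting sum rate of a sequence
of codes with vanishing error is at most $\liminf I(M;C)/n$. Let $\bar\omega$
be the joint input state averaged over the messages, and define vectors in a
direct sum of Hilbert--Schmidt spaces by
\begin{equation}
v_k\equiv n^{-1/2}\big(\hat a_{k,i}\,\bar\omega^{1/2}\big)_{i=1}^n,\qquad
\|v_k\|^2\leq N_k .
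\label{eq:v}
\end{equation}
For a real unit vector $x$, the mode $\sum_kx_k\hat a_k$ has
$\|\sum_kx_kv_k\|^2$ photons per channel use. The triangle inequality therefore
gives $\Ce\leq g(\Nc)$.

\section{General schemes for entangled senders}
\label{sec:schemes}

In both schemes, sender $k$ spends $\eta_kE$ photons on a field that combines
constructively with those of the others. She spends the rest of her budget on
displacements.

\begin{theorem}
\label{thm:ach}
Let $0<E\leq\min_kN_k/\eta_k$, and put $s\equiv\sum_k\eta_k(N_k-\eta_kE)$.

(a) For every $k$,
\[
\Ce\geq g(E+s)-\big[g((1-\eta_k)E)-g(\eta_kE)\big]_+ .
\]
With $s$ replaced by zero, the rate on the right is achievable with dark ports
and with only sender $k$ having a message.

(b) If $s>0$, then
\[
\Ce\geq g(E)-\big[\log(1/(es))\big]_+ .
\]
\end{theorem}

\begin{pf}
We construct ensembles on blocks of $\ell$ channel uses, which
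Lemma~\ref{lem:coding} turns into codes. By continuity of the two bounds, it is
enough to achieve them for parameters $E>0$ and $s_j\geq0$ with
$\eta_jE+s_j<N_j$ for all $j$, where now $s=\sum_j\eta_js_j$. In both schemes,
the last step of sender $j$ is to displace her modes by independent, centered,
circular complex Gaussians of variance $s_j$. This adds $s_j$ to her mean
photon number per mode. It displaces the output by Gaussians of variance $s$.
The notation $o(\cdot)$ refers to $\ell\to\infty$.

\textbf{Shared State for (a).} Write $\eta=\eta_k$ and $A=A_k$, and let $B$
consist of the $\ell$ collective modes
\[
\hat b=\sum_{j\neq k}\sqrt{\eta_j/(1-\eta)}\;\hat a_j .
\]
Then $\hat c=\sqrt\eta\,\hat a_k+\sqrt{1-\eta}\,\hat b$. Prepare $\ell$
two-mode squeezed vacua on $T_kB$, with marginal
$\theta_{(1-\eta)E}^{\otimes\ell}$ on $B$. The modes of the senders $j\neq k$
that are orthogonal to $\hat b$ are in the vacuum. Each such sender then holds
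$\eta_jE$ photons per mode, and she does nothing before her displacement.

\textbf{Encoding for (a).} Let $V:C\to AB$ be the isometry that runs the
beamsplitter backwards with vacuum in its unused port. The input
$V\tau V^\dagger$ delivers $\tau$ to the receiver and leaves all unused ports
empty. Fix $r>[g((1-\eta)E)-g(\eta E)]_+$. Lemma~\ref{lem:hide} gives finitely
many states $\tau_u$, each with at most $2\ell E$ photons, such that for
uniform $U$,
\begin{gather}
\big\|\EE\,\tau_U-\theta_E^{\otimes\ell}\big\|_1=o(1),\label{eq:t1}\\
\max_uH(\tau_u)\leq\ell r+o(\ell),\label{eq:t2}\\
\EE\big\|\Tr_A\{V\tau_UV^\dagger\}-\theta_{(1-\eta)E}^{\otimes\ell}\big\|_1
=o(1).\label{eq:t3}
\end{gather}
By (\ref{eq:t3}), the other senders already hold nearly the correct marginal
for almost every $u$. Sender $k$ holds its purification. Uhlmann's theorem
\cite{U76} therefore gives, for each $u$, a channel $T_k\to A$ producing a
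state $\omega_u$ on $AB$, with
\begin{equation}
\EE\big\|\omega_U-V\tau_UV^\dagger\big\|_1=o(1).
\label{eq:close}
\end{equation}
We follow this channel by one that preserves the subspace of $A$ with at most
$2\ell E$ photons and replaces the rest by vacuum. This fixes
$V\tau_uV^\dagger$, so (\ref{eq:close}) still holds.

\textbf{Photon Count for (a).} The total photon number $\hat n$ of $AB$ has
second moment $O(\ell^2)$ in all of the states in (\ref{eq:close}). Suppose
that an observable $O$ commutes with $\hat n$ and that $0\leq O\leq\hat n$.
Splitting at $\hat n=t\ell$ shows that its means in $\EE\,\omega_U$ and
$\EE\,V\tau_UV^\dagger$ differ by at most $t\ell\,o(1)+O(\ell/t)$ for every
$t>0$, and hence by $o(\ell)$. Before the displacements, $A$ therefore has
$\ell\eta E+o(\ell)$ photons on average, and the unused ports have $o(\ell)$.
All budgets hold strictly for large $\ell$.

\textbf{Rate for (a).} By (\ref{eq:t1}) and (\ref{eq:close}), the average
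output is within $o(1)$ of $\theta_{E+s}^{\otimes\ell}$ in trace norm.
Lemma~\ref{lem:winter} shows that its entropy is at least
$\ell g(E+s)-o(\ell)$. A known displacement does not change an entropy. Thus
(\ref{eq:t2}), (\ref{eq:close}), Lemma~\ref{lem:winter}, and Jensen's
inequality bound the average output entropy given the letters by
$\ell r+o(\ell)$. The sum rate $g(E+s)-r$ is achievable. If all $s_j$ are zero,
only sender $k$ has a letter and the ports are dark. Letting $r$ decrease
proves (a).

\textbf{Scheme for (b).} Take the state $\psi$ of Lemma~\ref{lem:probe}, which
has $\lfloor\ell E\rfloor$ photons. Run the whole network backwards on $\psi$,
with vacuum in the unused ports, and give each sender her modes. Sender $j$
holds at most $\ell\eta_jE$ photons on average. Her only operation is her
displacement. The output is the pure state $D(z)|\psi\rangle$, where $z$ is
Gaussian with variance $s$ per mode. The Holevo information is then the entropy
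of the average output, and Lemma~\ref{lem:probe} gives (b).
\end{pf}

\begin{corollary}
\label{cor:strict}
For all positive couplings and budgets, $\Ce>g(N')$.
\end{corollary}

\begin{pf}
For matched budgets, Theorem~\ref{thm:ach}(a) gives
\[
\Ce\geq\min\{g(E),\Gamma(\eta_*,E)\}>g(\eta_*E)\geq g(N'),
\]
since $N'=E\sum_k\eta_k^2$. Any positive budget vector is a convex combination,
with a small positive weight on the first term, of the matched vector having
the same $N'$ and another positive vector having the same $N'$. Time-share
between the code above for the first vector and a coherent-state code for the
second.
\end{pf}

\section{The cooperative limit of the pure-interference bosonic multiple access
channel}
\label{sec:main}

The penalty in Theorem~\ref{thm:ach}(a) disappears at $\eta_k=1/2$. Our main
theorem shows that no choice of shared state or encoding can move this
threshold.

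\begin{theorem}
\label{thm:main}
Let $K\geq2$, with all couplings and budgets positive.

(a) $\Ce=g(\Nc)$ if and only if the budgets are matched and $\eta_*\geq1/2$.

(b) For matched budgets $N_k=\eta_kE$,
\[
\Cd=\min\{g(E),\,\Gamma(\eta_*,E)\}.
\]
\end{theorem}

\begin{pf}
\textbf{Achievability.} Apply Theorem~\ref{thm:ach}(a) to a sender with
coupling $\eta_*$. This gives the rate in (b), which equals $g(E)=g(\Nc)$ when
$\eta_*\geq1/2$.

\textbf{Converse.} The full argument is in Appendix~\ref{app:converse}, and its
idea is as follows. With matched budgets, a code approaching the cooperative
limit must keep the unused ports dark. The modes of any $K-1$ senders then
contain, approximately, an attenuated version of the receiver's state. They
carry no information about the missing sender's message. Omitting each sender
in turn shows that the output attenuated to transmissivity $1-\eta_*$ carries
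almost no information about any message. Such an attenuation can destroy at
most $\Gamma(\eta_*,E)$ bits per mode. With unmatched budgets, the same
argument forces the output states to be mixed.
\end{pf}

With two senders, the condition $\eta_*\geq1/2$ always holds.

\begin{corollary}
\label{cor:two}
Consider two senders with couplings $\eta$ and $1-\eta$. Put $x=(1-\eta)N_1$
and $y=\eta N_2$. Then
\[
g\big(N'+2\min\{x,y\}\big)\leq\Ce\leq g\big(N'+2\sqrt{xy}\big).
\]
The upper bound is attained exactly when $x=y$, and it then equals
$g(N_1+N_2)$. For $\eta=1/2$ and $N_1=N_2=N$, the capacity region is
\[
R_1\geq0,\qquad R_2\geq0,\qquad R_1+R_2\leq g(2N).
\]
\end{corollary}

\begin{pf}
Use Theorem~\ref{thm:ach}(a) for the more strongly coupled sender, with
$E=\min\{N_1/\eta,N_2/(1-\eta)\}$. Then
$E+s=N'+2\eta(1-\eta)E=N'+2\min\{x,y\}$. Also $\Nc=N'+2\sqrt{xy}$, and $x=y$
means that the budgets are matched. In the balanced case, either sender alone
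achieves $g(2N)$, and time sharing fills the triangle.
\end{pf}

\section{Sum capacity for many identical senders}
\label{sec:many}

Theorem~\ref{thm:main} implies that three or more identical senders always fall
short of the cooperative limit. We now estimate the shortfall.

\begin{theorem}
\label{thm:many}
Let $K\geq2$, $\eta_k=1/K$, and $N_k=N$ for all $k$.

(a) If $N\geq1$, then
\[
g\big(K(N-1/e)\big)\leq\Ce\leq g(KN).
\]
The bounds differ by at most $\log\frac{eN}{eN-1}<0.67$.

(b) If $K^{-1/2}\leq N\leq1$, then
\[
0\leq\Ce-\log(KN^2)\leq\log\log K+6 .
\]

(c) If $0<N\leq K^{-1/2}$, then
\[
\sqrt KN\leq\Ce\leq4\sqrt KN\log\big(e(1+\sqrt K/N)\big).
\]
\end{theorem}

\begin{pf}
\textbf{Lower Bounds.} In Theorem~\ref{thm:ach}(b) we have $E=K(N-s)$. The
choice $s=1/e$ gives (a), and (\ref{eq:g3}) bounds the gap. For $N\leq1$, the
choice $s=N/e$ and (\ref{eq:g1}) give
\[
\Ce\geq\log\big((e-1)KN^2\big)\geq\log(KN^2).
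\]
If $K\geq4$, the budget $2/\sqrt K$ therefore yields at least two bits. Using
that code for a fraction $\sqrt KN/2$ of the time, and vacuum otherwise, gives
the lower bound in (c). If $K<4$, use $\Ce\geq g(N)\geq2N$.

\textbf{A General Upper Bound.} We claim that for every $0<\delta<1$, and for
arbitrary couplings and budgets,
\begin{equation}
\Ce\leq\Gamma(\delta,\Nc)+2\sum_kg(\eta_kN_k/\delta).
\label{eq:upper}
\end{equation}
Let $C'$ consist of the modes $\sqrt{1-\delta}\,\hat c+\sqrt\delta\,\hat v$,
with $\hat v$ in the vacuum. Lemma~\ref{lem:loss} gives
$I(M;C)\leq I(M;C')+n\Gamma(\delta,\Nc)$. The same vacuum can be attributed to
any one sender. For each $k$, let $A_k'$ consist of the modes
\[
\hat a_k'=\frac{\sqrt{(1-\delta)\eta_k}\,\hat a_k+\sqrt\delta\,\hat v}
{\sqrt{(1-\delta)\eta_k+\delta}} .
\]
These have at most $n\eta_kN_k/\delta$ photons on average. Write $A_{-k}$ and
$M_{-k}$ for the modes and messages of the other senders. The system $C'$ is
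obtained from $A_k'A_{-k}$ by a channel, so
\begin{align*}
I(M;C')&\leq\sum_kI(M_k;C'|M_{-k})\\
&\leq\sum_kI(M_k;A_k'A_{-k}|M_{-k})\\
&=\sum_kI(M_k;A_k'|A_{-k}M_{-k})\leq2\sum_kH(A_k').
\end{align*}
The first inequality uses the chain rule and the independence of the messages.
The second is data processing. The equality holds because the state of $A_{-k}$
does not depend on $M_k$. The last step bounds each of two conditional
entropies in absolute value by $H(A_k')$. This proves (\ref{eq:upper}).

\textbf{Upper Bound in (b).} Put $t=\log K$ and $x=KN^2t$. If $Nt>1/2$, then
$KN\geq1$ and (\ref{eq:g1}) give
\[
\Ce\leq g(KN)\leq\log(2eKN)\leq\log x+\log(4e).
\]
Otherwise, take $\delta=Nt\leq1/2$. Since $t/\sqrt K\leq1/2$, we have
$K\geq256$ and $x\geq t\geq8$. By (\ref{eq:g1})--(\ref{eq:g3}),
\begin{align*}
\Gamma(\delta,KN)&\leq g(x)+1\leq\log x+\log(9e/8)+1,\\
2Kg(1/(Kt))&\leq2+\tfrac2t\log(e(t+1))\leq2+\tfrac14\log(9e).
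\end{align*}
The constants sum to less than $6$.

\textbf{Upper Bound in (c).} Take $\delta=K^{-1/2}$ in (\ref{eq:upper}). By
concavity of $g$,
\[
\Ce\leq2g(\sqrt KN)+2Kg(N/\sqrt K)\leq4Kg(N/\sqrt K).
\]
Now apply (\ref{eq:g2}).
\end{pf}

Suppose that $N=K^{-\gamma}$ and $K\to\infty$. For $0\leq\gamma\leq1/2$, the
ratio $\Ce/\log K$ tends to $1-2\gamma$. The corresponding limit is zero for
unassisted senders and $1-\gamma$ for cooperating senders. For
$1/2<\gamma<1$, the cooperative limit diverges while $\Ce$ tends to zero.

\section{Examples}
\label{sec:ex}

We begin with the two parameter choices of Wilde and Guha \cite{WG12}. For
$\eta=1/2$ and $N_1=N_2=1$, coherent states allow each sender $1.38$ bits per
use, and no unassisted code has a sum rate above $2$ bits. Entangled senders
have a sum capacity of $g(2)\approx2.75$ bits, which they can divide in any
proportion. As the common budget tends to zero, the ratio $g(2N)/g(N)$ of the
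two sum capacities tends to $2$.

For $\eta=1/2$, $N_1=10$, and $N_2=8$, the unassisted sum capacity is
$g(9)\approx4.69$ bits. These budgets are not matched, but
Corollary~\ref{cor:two} still places $\Ce$ between $5.57$ and $5.65$ bits.

For identical senders with $N=1$, the unassisted sum capacity is $2$ bits for
every $K$. When $K=3$, we find $\Cd\approx2.49$ and
$2.69<\Ce<g(3)\approx3.25$. An optimal code must therefore send a non-vanishing
fraction of its light to the unused ports. When $K=1000$, the sum capacity lies
between $10.7$ and $11.5$ bits.

\section{Conclusion}
\label{sec:conc}

Entanglement among the senders of a pure-interference bosonic MAC can take the
place of a common message. It does so perfectly when the budgets are matched
and one coupling is at least $1/2$, and in no other case. For any number of
identical senders with at least one photon each, it does so to within $0.67$
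bits.

Several questions remain. We have not found the exact value of $\Ce$ in the
cases where it is below the cooperative limit, even for two senders. We have
determined the whole capacity region only for the balanced beamsplitter with
equal budgets. We also do not know whether the term $\log\log K$ in
Theorem~\ref{thm:many}(b) can be removed.

Our channel is lossless. The second scheme depends on the fine phase-space
structure of its probe state, and we expect its $\log K$ gain to be fragile
under loss. It would be useful to quantify this.

Finally, Theorem~\ref{thm:ach}(a) uses a Gaussian shared state with an
unstructured encoder, while Theorem~\ref{thm:ach}(b) uses Gaussian encoders
with an unstructured shared state. Finding structured versions of these
schemes, together with a receiver as explicit as that of Ref.~\cite{WG12}, is
open.

\appendices

\section{Photon-Number Subspaces and Random States}

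Let $S_L$ be the subspace of $\ell$ modes with exactly $L$ photons. Its
dimension is $d_L=\binom{\ell+L-1}{L}$, and we write $\nu_L$ for its maximally
mixed state. Stirling's formula gives
\begin{equation}
\ell^{-1}\log d_L\to g(x)\quad\text{whenever }L/\ell\to x .
\label{eq:dim}
\end{equation}
Also $\theta_E^{\otimes\ell}=\sum_Lq_L\nu_L$, where the distribution $q$ has
mean $\ell E$ and variance $O(\ell)$.

A Haar-random unit vector in dimension $d$ satisfies
$\EE\,\psi\otimes\psi=(I+\mathrm{SWAP})/(d(d+1))$. We need two consequences.
Let $\nu=I/d$. If the space is a subspace of a bipartite system $XY$, then
\begin{equation}
\EE\Tr\psi_Y^2\leq\Tr\nu_Y^2+\Tr\nu_X^2 .
\label{eq:haar1}
\end{equation}
If $O$ is a unitary on a space containing it, then
\begin{equation}
\EE|\langle\psi|O|\psi\rangle|^2\leq|\Tr\{\nu O\}|^2+1/d .
\label{eq:haar2}
\end{equation}

\begin{lemma}
\label{lem:hide}
Let $0<\eta<1$, $E>0$, and $r>[g((1-\eta)E)-g(\eta E)]_+$. For all large
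$\ell$, there is a finite family of $\ell$-mode states $\tau_u$, each with at
most $2\ell E$ photons, satisfying (\ref{eq:t1})--(\ref{eq:t3}).
\end{lemma}

\begin{pf}
The isometry $V$ conserves photon number. It intertwines each passive
$\ell$-mode unitary on $C$ with the same unitary applied to both $A$ and $B$,
and these unitaries act irreducibly on every $S_L$. By Schur's lemma,
\[
V|_{S_L}=\sum_{j=0}^L\sqrt{p_{L,j}}\;V_{L,j},
\]
where $V_{L,j}:S_L\to S_j\otimes S_{L-j}$ is an isometry and
$V_{L,j}\nu_LV_{L,j}^\dagger$ has marginals $\nu_j$ and $\nu_{L-j}$. Putting
all $L$ photons in one mode shows that $p_{L,\cdot}$ is binomial with
parameters $L$ and $\eta$.

Let $F$ be an auxiliary system of dimension $f=\lceil2^{\ell r}\rceil$. For a
state $\psi$ on $S_L\otimes F$, define
\[
\beta(\psi)\equiv\Tr_{AF}\{V\psi V^\dagger\}=\sum_jp_{L,j}\,\beta_j(\psi),
\]
where $\beta_j(\psi)\equiv\Tr_{AF}\{V_{L,j}\psi V_{L,j}^\dagger\}$. Cross terms
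vanish because they have different photon numbers in $A$. For Haar-random
$\psi$, (\ref{eq:haar1}) gives
$\EE\|\beta_j(\psi)-\nu_{L-j}\|_2^2\leq1/(d_jf)$, and so
\begin{equation}
\EE\|\beta_j(\psi)-\nu_{L-j}\|_1\leq\sqrt{d_{L-j}/(d_jf)} .
\label{eq:decouple}
\end{equation}
Let $\mathcal W=\{L:|L-\ell E|\leq\ell^{2/3}\}$. By (\ref{eq:dim}) and the
choice of $r$, the right side of (\ref{eq:decouple}) tends to zero uniformly
over $L\in\mathcal W$ and $|j-\eta L|\leq\ell^{2/3}$. The other values of $j$
have total weight $o(1)$, by Chebyshev's inequality. Hence, uniformly over
$L\in\mathcal W$,
\begin{equation}
\EE\big\|\beta(\psi)-\Tr_A\{V\nu_LV^\dagger\}\big\|_1=o(1).
\label{eq:basis}
\end{equation}

Each vector of a Haar-random orthonormal basis is Haar distributed. For every
$L\in\mathcal W$, we can therefore fix a basis $\{\psi_{L,i}\}_i$ of
$S_L\otimes F$ for which (\ref{eq:basis}) holds as an average over $i$. A
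letter $u=(u_L)_{L\in\mathcal W}$ selects one vector from each basis. Set
\[
\tau_u\equiv\sum_{L\in\mathcal W}\tilde q_L\Tr_F\psi_{L,u_L},
\]
where $\tilde q$ is $q$ conditioned on $\mathcal W$. Then
$\EE\,\tau_U=\sum_L\tilde q_L\nu_L$, and $q(\mathcal W)\to1$ gives
(\ref{eq:t1}). The rank of $\tau_u$ is at most $f|\mathcal W|$, which gives
(\ref{eq:t2}). Finally, (\ref{eq:t3}) follows from (\ref{eq:t1}),
(\ref{eq:basis}), and
$\Tr_A\{V\theta_E^{\otimes\ell}V^\dagger\}=\theta_{(1-\eta)E}^{\otimes\ell}$.
\end{pf}

\begin{lemma}
\label{lem:probe}
Let $E,s>0$ and $L=\lfloor\ell E\rfloor$. Let $z\in\mathbb C^\ell$ have density
$(\pi s)^{-\ell}e^{-|z|^2/s}$. There is a unit vector $\psi\in S_L$ such that
$\rho\equiv\EE_z\,D(z)\psi D(z)^\dagger$ satisfies
\[
H(\rho)/\ell\geq g(E)-[\log(1/(es))]_+-o(1).
\]
\end{lemma}

\begin{pf}
The event $|z|^2\geq(\ell-\ell^{2/3})s$ has probability $p\to1$. Conditioned on
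it, the density of $z$ is at most
\[
b\equiv p^{-1}e^{\ell^{2/3}}(\pi es)^{-\ell}.
\]
Let $z$ and $z'$ be independent samples from this conditional distribution. The
density of $z-z'$ is also at most $b$. The conditional average state $\rho'$
has purity $\EE_{z,z'}|\langle\psi|D(z-z')|\psi\rangle|^2$. For Haar-random
$\psi\in S_L$, (\ref{eq:haar2}) gives
\begin{align*}
\EE_\psi\Tr\rho'^2&\leq\frac1{d_L}+b\int|\Tr\{\nu_LD(w)\}|^2\,d^{2\ell}w\\
&=\frac{1+b\pi^\ell}{d_L}.
\end{align*}
The equality is Parseval's identity for characteristic functions, by which the
integral equals $\pi^\ell\Tr\nu_L^2$. Fix a vector $\psi$ whose purity is at
most this average. Concavity of entropy gives
$H(\rho)\geq pH(\rho')\geq-p\log\Tr\rho'^2$, and (\ref{eq:dim}) finishes the
proof.
\end{pf}

\section{Useful lemmas}

\begin{lemma}[Energy-constrained continuity \cite{W16}]
\label{lem:winter}
Let $\rho$ and $\sigma$ be $n$-mode states with mean total photon number at
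most $nN$. If $\frac12\|\rho-\sigma\|_1\leq\epsilon\leq1$, then
\[
|H(\rho)-H(\sigma)|\leq2n\,\epsilon g(N/\epsilon)+1 .
\]
\end{lemma}

The function $\epsilon\mapsto\epsilon g(N/\epsilon)$ is concave and increasing,
and it tends to zero with $\epsilon$.

\begin{lemma}[Block coding]
\label{lem:coding}
Fix a shared state and independent letters $X_k=(U_k,z_k)$. Here $U_k$ selects
one of finitely many encodings into $\ell$ modes, and $z_k$ is an independent
centered Gaussian displacement, possibly zero, applied afterwards. Suppose that
the average photon number of each sender $k$ is less than $\ell N_k$. Then the
sum rate $I(X_1\cdots X_K;C)/\ell$ is achievable. If only one $U_k$ is
nontrivial and all displacements are zero, that sender achieves the rate alone,
and the photon number per use in the unused ports converges to its ensemble
average.
\end{lemma}

\begin{pf}
Replace each $z_k$ by its conditional mean on a finite partition. This keeps
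its mean zero, does not increase its variance, and leaves the output entropy
given the letters unchanged. As the partitions are refined, the average output
converges in trace norm. Entropy is lower semicontinuous, so finite alphabets
lose arbitrarily little Holevo information. That information is an average of
relative entropies, which are also lower semicontinuous. The receiver can
therefore truncate each block to finite dimension with arbitrarily small
further loss.

Use a fresh copy of the shared state for each block. The result is a memoryless
classical-quantum MAC with finite alphabets and finite output dimension. For
such a channel, Winter's theorem \cite{W01} shows that independent i.i.d.\
codebooks approach the rates $I(X_k;C|X_1\cdots X_{k-1})$ per block with
vanishing expected error. These rates sum to $I(X_1\cdots X_K;C)$. By the law
of large numbers, the photon-number statements hold with probability tending to
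one over the codebooks. Some code thus meets all of the requirements.
\end{pf}

\begin{lemma}[Cost of attenuation]
\label{lem:loss}
Let $\{\rho_m\}$ be a finite ensemble of $n$-mode states whose average
$\bar\rho$ has mean total photon number at most $nN$. Let $n\chi(\lambda)$ be
the Holevo information of $\{\cL_\lambda(\rho_m)\}$. For $0<\delta<1$,
\begin{equation}
\chi(1)\leq\chi(1-\delta)+\Gamma(\delta,N).
\label{eq:loss1}
\end{equation}
For $0<\lambda\leq\kappa\leq1-\lambda$,
\begin{equation}
\chi(\kappa)\leq\chi(\lambda)+g(\kappa N)-g(\lambda N).
\label{eq:loss2}
\end{equation}
\end{lemma}

\begin{pf}
Let $nN_0$ be the mean photon number of $\bar\rho$. The relative entropy of
$\cL_\kappa(\bar\rho)$ with respect to $\theta_{\kappa N_0}^{\otimes n}$ is
$ng(\kappa N_0)-H(\cL_\kappa(\bar\rho))$. It cannot increase under further
attenuation. Moreover, $g(\kappa x)-g(\lambda x)$ is nondecreasing in $x$ for
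$\lambda\leq\kappa$, since $xg'(x)$ is increasing. For all
$\lambda\leq\kappa\leq1$, we conclude that
\begin{equation}
H(\cL_\kappa(\bar\rho))-H(\cL_\lambda(\bar\rho))
\leq n[g(\kappa N)-g(\lambda N)].
\label{eq:avg}
\end{equation}

The Araki--Lieb inequality for the two outputs of a beamsplitter gives
\[
H(\cL_{1-\delta}(\rho_m))-H(\rho_m)\leq H(\cL_\delta(\rho_m)).
\]
The right side averages to at most $ng(\delta N)$. Together with
(\ref{eq:avg}), this proves (\ref{eq:loss1}).

For (\ref{eq:loss2}), use beamsplitters and vacuum to split $\rho_m$ into
systems $P$, $P'$, $Q$, and a remainder, carrying the fractions $\lambda$,
$\lambda$, $\kappa-\lambda$, and $1-\kappa-\lambda$ of the light. Weak
monotonicity gives
\[
H(PQ)+H(P'Q)\geq H(P)+H(P').
\]
Each of $PQ$ and $P'Q$ is an isometric image of $\cL_\kappa(\rho_m)$. Hence
$H(\cL_\kappa(\rho_m))\geq H(\cL_\lambda(\rho_m))$, and (\ref{eq:avg}) gives
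the claim.
\end{pf}

For states on $n$ sites, the Wasserstein distance of Ref.~\cite{DMTL21} is
\[
W(\rho,\sigma)\equiv\inf\frac12\sum_{i=1}^n\|X_i\|_1 .
\]
The infimum is over self-adjoint trace-class $X_i$ with
$\sum_iX_i=\rho-\sigma$ and $\Tr_iX_i=0$. We use the same definition for
infinite-dimensional sites. It follows directly that $W$ is jointly convex,
obeys the triangle inequality, and does not increase under a tensor product of
single-site channels.

\begin{lemma}[{\cite[Theorem~9.1]{DT23}}]
\label{lem:dt}
For states on $n$ sites of dimension $q$, with $w=W(\rho,\sigma)/n$,
\[
\tfrac1n|H(\rho)-H(\sigma)|\leq\varphi_q(w)\equiv h(w)+w\log(q^2-1).
\]
\end{lemma}

\begin{lemma}
\label{lem:wass}
Let $\{\rho_m\}$ and $\{\sigma_m\}$ be finite ensembles of $n$-mode states with
the same prior, each with average photon number at most $nN$. Suppose that
$\EE\,W(\rho_M,\sigma_M)\leq nw$ with $w\leq1/2$. Their Holevo informations
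then differ by at most $n\Delta_N(w)$, where $\Delta_N$ does not depend on $n$
and $\Delta_N(w)\to0$ as $w\to0$.
\end{lemma}

\begin{pf}
Fix an integer $q\geq\max\{2,2N\}$. Apply to each mode the isometry
\[
|j\rangle\mapsto
\begin{cases}
|j\rangle^P|0\rangle^Q,&j<q,\\
|0\rangle^P|j\rangle^Q,&j\geq q .
\end{cases}
\]
Discarding $Q^n$ lowers either Holevo information by $I(M;Q^n|P^n)$, which lies
between $0$ and $2H(Q^n)$. Let $J$ be the photon number of a uniformly chosen
$Q_i$ in the average state. It has mean at most $N$, and it is nonzero with
probability $p\leq N/q$. By subadditivity and concavity, and because dephasing
does not lower entropy,
\begin{align*}
H(Q^n)/n\leq H(J)&\leq h(p)+pg(N/p)\\
&\leq h(N/q)+(N/q)g(q)\equiv\zeta_q .
\end{align*}
On $P^n$, apply Lemma~\ref{lem:dt} to each pair of states and to the pair of
averages. The function $\varphi_q$ is concave, and it is increasing on
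$[0,1/2]$. The two Holevo informations on $P^n$ therefore differ by at most
$2n\varphi_q(w)$. We may take
$\Delta_N(w)=2\inf_q[\varphi_q(w)+\zeta_q]$. This tends to zero, because
$\varphi_q(w)\to0$ for each $q$ and $\zeta_q\to0$ as $q\to\infty$.
\end{pf}

\section{Proof of the converse part of the main theorem}
\label{app:converse}

Put $\Nt=\sum_kN_k$ and $\mu_k=N_k/\Nt$, and define
\[
\hat y\equiv\sum_k\sqrt{\mu_k}\,\hat a_k,\qquad
\kappa\equiv\Big(\sum_k\sqrt{\eta_k\mu_k}\Big)^2 .
\]
Then $\Nc=\kappa\Nt$ and $0<\kappa\leq1$, with $\kappa=1$ exactly when the
budgets are matched.

Regard the $K$ input modes of channel use $i$ as one site. A passive change of
basis writes this site as $Y_iZ_i$, where $Y_i$ is the mode $\hat y$ and $Z_i$
consists of the $K-1$ orthogonal modes. For matched budgets, $Y^n=C$ and $Z^n$
consists of the unused ports.

Fix a code. Let $\omega_m$ be its joint input state for messages $m$, and let
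$\rho_m$ be the marginal on $Y^n$. Define $\chi(\lambda)$ from $\{\rho_m\}$ as
in Lemma~\ref{lem:loss}, and write $\Delta=\Delta_{\Nt}$. In the next three
steps, assume that $Z^n$ has at most $n\epsilon$ photons on average, with
$4K\sqrt\epsilon\leq1/2$.

\textbf{Emptying the Orthogonal Modes.} Let $\mathcal R_i$ reset $Z_i$ to the
vacuum, and put
\[
\omega_m'\equiv\mathcal R_1\cdots\mathcal R_n(\omega_m)
=\rho_m\otimes|0\rangle\langle0|^{Z^n}.
\]
We have the telescoping sum
\[
\omega_m-\omega_m'=\sum_{i=1}^n\mathcal R_1\cdots\mathcal R_{i-1}
\big(\omega_m-\mathcal R_i(\omega_m)\big),
\]
whose $i$th term has zero partial trace over site $i$. Let $\Pi_i$ project onto
the vacuum of $Z_i$, and put $p_{m,i}=1-\Tr\{\Pi_i\omega_m\}$. The gentle
operator lemma \cite{W99} states that
$\|\omega_m-\Pi_i\omega_m\Pi_i\|_1\leq2\sqrt{p_{m,i}}$. Since $\mathcal R_i$
fixes $\Pi_i\omega_m\Pi_i$, the $i$th term has trace norm at most
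$4\sqrt{p_{m,i}}$. Each $p_{m,i}$ is at most the mean photon number of $Z_i$ in
$\omega_m$. Writing $w_m=W(\omega_m,\omega_m')$, we obtain from Jensen's
inequality that
\begin{equation}
\EE\,w_M\leq2n\sqrt\epsilon .
\label{eq:w}
\end{equation}
The channel (\ref{eq:mac}) acts site by site, and it maps $\omega_m'$ to
$\cL_\kappa(\rho_m)$. Lemma~\ref{lem:wass} thus gives
\begin{equation}
I(M;C)/n\leq\chi(\kappa)+\Delta(2\sqrt\epsilon).
\label{eq:c1}
\end{equation}

\textbf{Omitting One Sender at a Time.} Fix $0<\lambda\leq1-\max_k\mu_k$, and
put $\sigma_m=\cL_\lambda(\rho_m)$. For each $k$, define a single-site channel
$\Lambda_k$ as follows. It discards $\hat a_k$, keeps only the mode
\[
\sum_{j\neq k}\sqrt{\mu_j/(1-\mu_k)}\;\hat a_j ,
\]
and attenuates that mode with transmissivity $\lambda/(1-\mu_k)$. The kept mode
equals $\sqrt{1-\mu_k}\,\hat y$ plus a combination of the $Z$ modes. Therefore
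\[
\Lambda_k^{\otimes n}(\omega_m')=\sigma_m\quad\text{for every }k .
\]
On the other hand, $\Lambda_k^{\otimes n}(\omega_m)$ does not depend on $m_k$,
because the output of sender $k$ has been discarded. If $m$ and $m'$ differ
only in coordinate $k$, the triangle inequality gives
\[
W(\sigma_m,\sigma_{m'})\leq w_m+w_{m'} .
\]
Let $M'$ be an independent copy of $M$, and change $M$ into $M'$ one coordinate
at a time. Every intermediate tuple has the same distribution as $M$. By
convexity and (\ref{eq:w}), the average state $\bar\sigma$ satisfies
\[
\EE\,W(\sigma_M,\bar\sigma)\leq\EE\,W(\sigma_M,\sigma_{M'})
\leq4Kn\sqrt\epsilon .
\]
The constant ensemble $\bar\sigma$ has zero Holevo information, so
Lemma~\ref{lem:wass} gives
\begin{equation}
\chi(\lambda)\leq\Delta(4K\sqrt\epsilon).
\label{eq:c2}
\end{equation}

\textbf{Converse for Part (b).} For matched budgets, take $\lambda=1-\eta_*$.
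Since $Y^n=C$, (\ref{eq:loss1}) and (\ref{eq:c2}) give
\begin{equation}
I(M;C)/n\leq\Gamma(\eta_*,E)+\Delta(4K\sqrt\epsilon).
\label{eq:c3}
\end{equation}
Letting $\epsilon\to0$ shows that $\Cd\leq\Gamma(\eta_*,E)$. We already know
that $\Cd\leq\Ce\leq g(E)$.

\textbf{Converse for Part (a).} Suppose that $\Ce=g(\Nc)$. There is then a
sequence of codes with $I(M;C)/n\to g(\Nc)$. Since $g$ is strictly increasing,
the received photon number per use must tend to $\Nc$. In terms of the vectors
in (\ref{eq:v}),
\[
\sum_{j,k}\sqrt{\eta_j\eta_k}\,\mathrm{Re}\langle v_j,v_k\rangle
\to\sum_{j,k}\sqrt{\eta_j\eta_k}\sqrt{N_jN_k}.
\]
Each term on the left is at most the corresponding term on the right. Hence
$\mathrm{Re}\langle v_j,v_k\rangle\to\sqrt{N_jN_k}$ for all $j$ and $k$. The
photon number per use in $Y^n$ therefore tends to
\[
\Big(\sum_k\sqrt{\mu_kN_k}\Big)^2=\Nt .
\]
This is the whole budget, so the bounds above hold along the sequence with
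$\epsilon\to0$.

If the budgets are matched and $\eta_*<1/2$, then (\ref{eq:c3}) gives
$g(E)\leq\Gamma(\eta_*,E)<g(E)$, a contradiction.

If the budgets are not matched, then $\kappa<1$, and
\[
\lambda\equiv\min\{\kappa,\,1-\kappa,\,1-\max_k\mu_k\}
\]
is positive. Combining (\ref{eq:c1}), (\ref{eq:loss2}), and (\ref{eq:c2}), and
passing to the limit, we obtain
\[
g(\Nc)\leq g(\kappa\Nt)-g(\lambda\Nt)<g(\Nc).
\]
This is again a contradiction, and the proof of Theorem~\ref{thm:main} is
complete.

\end{document}
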